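\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}

\title{Understanding One Gradient Step of Direct Preference Optimization:\\ A Short Proof by Comparing Two Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the theorem of Kim, Bai, Wang and Chen that a gradient step of Direct Preference Optimization (DPO) moves the probability of a response according to the gap between its true and model-implied winning probabilities. We replace their variational calculation by a short argument: the gradient compares the actual winner of a pair with a winner picked by the model, and the gap, weighted by how often the response appears, is the difference of the two winners' densities. The theorem as printed is false, even for a tabular softmax policy, because its proof starts from an expansion that omits cross terms. We prove the corrected formula for every smooth policy class and every data distribution. It yields the printed formula in every case where that formula is true, together with the sign conclusions drawn from it. On finite spaces we also determine which policy classes obey the sign rule, to first order, for all data.
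\end{abstract}

\section{Introduction}

DPO \citep{rafailov} aligns a language model by fitting it to pairwise comparisons. A basic question about its training is which responses gain probability in one gradient step. \citet[Theorem~1]{kim} give an appealing answer. A response gains when it wins more often than the model predicts, loses when it wins less often, and otherwise stays where it is. They also give a first-order formula for the size of the change. \citet{pan} state the same sign rule.

The proof of \citet{kim} has two parts. The first is a premise, presented as a Taylor expansion, that expresses the change at a response through the functional derivative of the loss at that response. The second, which is nearly all of the work, computes this derivative. It inserts the density of a labeled pair into a triple integral, splits the integral, renames variables, and recombines the pieces. We show that this calculation can be avoided. The premise needs separate attention, since it leaves out the interactions between responses studied by \citet{ren} and \citet{razin}. Appendix~\ref{app:related} discusses earlier work and the origins of the ideas we use.

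\textbf{Contribution.} Our approach is to let the model judge the same pair as the annotator, and then compare the two winners.
\begin{itemize}
\item We prove the one-step theorem, with the missing term restored, using one derivative, one symmetry and Taylor's formula (Theorem~\ref{thm:main}). The same proof covers discrete responses, continuous responses and empirical data. It does not need Bradley--Terry labels.
\item We do not prove the unconditional statement printed in \citet{kim}, because each of its assertions can fail (Proposition~\ref{prop:counter}). We recover everything their argument derives from its premise, and we show that the premise is necessary for their formula.
\item On finite spaces, we characterize the policy classes for which the formula, or the first-order sign rule, holds regardless of the data (Proposition~\ref{prop:scope}).
\end{itemize}
The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. It uses neither proposition and no result from the cited papers.

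\subsection{Preliminaries}

Write $z=(x,y)$ for a prompt $x\in\mathcal X$ and a response $y\in\mathcal Y$. On discrete spaces, densities are probability mass functions and integrals are sums. Fix $\beta>0$, a positive reference policy $\piref$, and positive policies $\pi_\theta$ indexed by an open set $\Theta\subset\mathbb R^d$. With $\sigma(u)=1/(1+e^{-u})$, the implicit reward and the DPO loss are
\[
f_\theta(x,y)=\beta\log\frac{\pi_\theta(y|x)}{\piref(y|x)},
\qquad
\LL(\theta)=-\E\log\sigma\big(f_\theta(X,Y_w)-f_\theta(X,Y_l)\big),
\]
where the winner $Y_w$ and loser $Y_l$ come from a fixed data distribution. We consider the step $\theta_{t+1}=\theta_t-\alpha\nabla\LL(\theta_t)$ and abbreviate $v(z)=\nabla_\theta f_\theta(z)|_{\theta=\theta_t}$.

We assume the usual regularity for a Taylor expansion and for differentiating an expectation. Near $\theta_t$, each map $\theta\mapsto f_\theta(z)$ is $C^2$, the loss is finite, and the gradients of $f_\theta$ at the two sampled responses are bounded by an integrable random variable. The last two conditions are automatic for finitely supported data. The notation $O(\alpha^2)$ refers to $\alpha\downarrow0$ at a fixed $z$.

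\section{One Gradient Step of DPO}

\subsection{Winning Probabilities and the Original Claim}

\textbf{Data Generation.} A labeled comparison is produced in two stages.
\begin{itemize}
\item Draw a prompt and two responses, possibly dependent, and order the responses by a fair coin. Call the result $(X,Y_1,Y_2)$, and let $p$ be the density of $(X,Y_1)$.
\item Declare the first slot the winner with probability $\PP(Y_1\succ Y_2|X)$, and otherwise the second. We require only $\PP(y\succ y'|x)+\PP(y'\succ y|x)=1$, so the coin does not affect the law of $(X,Y_w,Y_l)$.
\end{itemize}
\citet{kim} use the Bradley--Terry (BT) rule $\PP(y\succ y'|x)=\sigma(r^*(x,y)-r^*(x,y'))$ for a reward $r^*$. The model has its own rule, $\PP_\theta(y\succ y'|x)=\sigma(f_\theta(x,y)-f_\theta(x,y'))$. The true and model-implied winning probabilities are
\begin{align*}
\PP_w(y|x)&=\E\big[\PP(y\succ Y_2|x)\mid X=x,\,Y_1=y\big],\\
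\PP_{w,\theta}(y|x)&=\E\big[\PP_\theta(y\succ Y_2|x)\mid X=x,\,Y_1=y\big].
\end{align*}
Define the \emph{weighted gap}
\[
g(x,y)=2p(x,y)\big(\PP_w(y|x)-\PP_{w,\theta_t}(y|x)\big),
\]
with $g=0$ where $p=0$.\footnote{\citet{kim} also display unnormalized integrals for the winning probabilities. These differ from the conditional expectations by a common positive factor, so they give the same signs. We use the conditional versions, with which their proof ends, and read their $(\partial f_\theta/\partial\theta)^2$ as $\|v\|^2$.} Thus $g(z)$ vanishes when the two winning probabilities agree, and also when $z$ is outside the support of the data.

In this notation, Theorem~1 of \citet{kim} consists of the \emph{sign rule}
\begin{enumerate}[i)]
\item $g(x,y)>0$ implies $\pi_{\theta_{t+1}}(y|x)>\pi_{\theta_t}(y|x)$,
\item $g(x,y)=0$ implies $\pi_{\theta_{t+1}}(y|x)=\pi_{\theta_t}(y|x)$,
\item $g(x,y)<0$ implies $\pi_{\theta_{t+1}}(y|x)<\pi_{\theta_t}(y|x)$,
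\end{enumerate}
and the formula
\begin{equation}\label{eq:formula}
f_{\theta_{t+1}}(z)-f_{\theta_t}(z)=\alpha\,g(z)\|v(z)\|^2+O(\alpha^2).
\end{equation}
Their proof starts from the premise
\begin{equation}\label{eq:premise}
f_{\theta_{t+1}}(z)-f_{\theta_t}(z)=-\alpha\,\frac{\delta\LL}{\delta f}(z)\,\|v(z)\|^2+O(\alpha^2).
\end{equation}
It then computes $\delta\LL/\delta f=-g$ and reads off the signs, neglecting $O(\alpha^2)$ and treating $\|v(z)\|^2$ as positive.

\subsection{Main Theorem and Implications}

The term missing from \eqref{eq:premise} is the \emph{interference}
\[
I(z)=\Big\langle v(z),\ \int g(z')v(z')\,dz'-g(z)v(z)\Big\rangle .
\]
On a discrete space it equals $\sum_{z'\ne z}g(z')\langle v(z),v(z')\rangle$.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every policy class and data distribution as above, the following hold.
\begin{enumerate}[(a)]
\item We have $\nabla\LL(\theta_t)=-\int g(z)v(z)\,dz$ and $\delta\LL/\delta f=-g$. At every $z$,
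\[
f_{\theta_{t+1}}(z)-f_{\theta_t}(z)=\alpha\,g(z)\|v(z)\|^2+\alpha I(z)+O(\alpha^2).
\]
\item At any $z$, the formula \eqref{eq:formula}, the premise \eqref{eq:premise} and the condition $I(z)=0$ are equivalent. When they hold, i) and iii) hold for all small $\alpha>0$ provided $v(z)\neq0$, and ii) holds up to $O(\alpha^2)$.
\item On a discrete space, suppose that $f_\theta(z)$ depends only on a block of coordinates of $\theta$, and that no $f_\theta(z')$ with $z'\ne z$ and $p(z')>0$ depends on that block. Then $I(z)=0$ and ii) holds exactly at $z$.
\end{enumerate}
\end{restatable}

Three points help in reading the theorem.
\begin{itemize}
\item \textbf{Two Winners.} The actual winner has density $2p\,\PP_w$, and a winner picked by the model has density $2p\,\PP_{w,\theta_t}$. Their difference is $g$. The negative gradient is the mean of $v$ at the first winner minus its mean at the second, which is the whole reason that $g$ appears.

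\item \textbf{Empirical Data.} For a dataset of $n$ comparisons, draw a comparison uniformly. Let $\PP(y\succ y'|x)$ be the fraction of the comparisons of $y$ with $y'$ at $x$ that $y$ won, with value $1/2$ for identical or uncompared responses. Then $\LL$ is the empirical loss, and $n\,g(z)$ is the number of wins of $z$ minus the number the model predicts. So the empirical counterpart \citep[Theorem~2]{kim}, with the same correction, needs no separate proof.

\item \textbf{A Case Where the Printed Conclusions Are Exact.} On finite spaces, suppose each prompt has a response $y_0(x)$ absent from the data. Put $\pi_\theta(y|x)=e^{\theta_{x,y}}$ for $y\ne y_0(x)$, and give $y_0(x)$ the remaining mass. This class contains every positive policy. At each $y\neq y_0(x)$, part (c) applies and $f$ changes by exactly $\alpha\beta^2g$. There, i)--iii) and \eqref{eq:formula} hold with no remainder for every step that stays in $\Theta$.
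\end{itemize}

\section{The Role of the Parametrization}

\subsection{Failure of the Unconditional Statement}

The interference cannot be dropped, even if every response has its own logit.

\begin{restatable}{proposition}{counterprop}\label{prop:counter}
There is a tabular softmax policy with one prompt, i.i.d.\ responses, BT labels and $\pi_{\theta_t}=\piref$ for which \eqref{eq:formula} fails, and i) and ii) fail for every $\alpha>0$. Assertion ii) fails both inside and outside the support. After the reward is negated, iii) fails for all small $\alpha>0$.
\end{restatable}

The cause is normalization: a response whose logit rises can lose mass to a more probable response whose logit rises faster. This is a form of the squeezing effect of \citet{ren}.

\subsection{Policy Classes That Work for All Data}

We say that the sign rule holds \emph{to first order} if, at every $z$, the derivative of $f_{\theta_{t+1}}(z)$ at $\alpha=0$ has the same sign ($+$, $0$ or $-$) as $g(z)$.

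\begin{restatable}{proposition}{scopeprop}\label{prop:scope}
Let $\mathcal X$ and $\mathcal Y$ be finite with $|\mathcal Y|\ge2$. Fix the policy class and $\theta_t$.
\begin{enumerate}[(a)]
\item Formula \eqref{eq:formula} holds at every $z$ for all BT data if and only if $v\equiv0$.
\item The sign rule holds to first order for all BT data if and only if there are constants $c_x>0$ such that
\[
\langle v(x,y),v(x',y')\rangle=c_x\,\mathbf 1\{x=x'\}\left(\frac{\mathbf 1\{y=y'\}}{\pi_{\theta_t}(y|x)}-1\right).
\]
\item The class $\pi_\theta(y|x)=\theta_{x,y}^2/\sum_{y'}\theta_{x,y'}^2$, with all coordinates nonzero, satisfies the condition in (b) at every parameter. In this class, ii) can fail at order $\alpha^2$ at a point with $I(z)=0$.
\end{enumerate}
\end{restatable}

By (a), no nontrivial choice of policy class makes the printed formula valid at all responses for all data. By (b) and (c), the first-order sign rule can be made valid in that generality. Part (c) also shows that the $O(\alpha^2)$ in Theorem~\ref{thm:main}(b) cannot be removed.

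\section{Conclusion}

The weighted gap between true and model-implied winning probabilities is the difference between the densities of two winners. This observation gives the DPO gradient in a few lines. The formula of \citet{kim} follows exactly when the interference vanishes. Otherwise the change in a response also depends on the gaps of other responses, through the parametrization.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Data Distributions in DPO.}
The identity $\delta\LL/\delta f=-g$ and its reading in terms of winning probabilities are taken from \citet{kim}, the work closest to ours. They also derive, in a separate lemma, a symmetrized gradient involving the residual $\PP(y\succ y'|x)-\PP_\theta(y\succ y'|x)$ of each pair. \citet{feng} use this residual to design samplers. Our proof needs neither the residual nor the joint density of winner and loser. \citet{pan} study coverage and the quality of chosen responses, and \citet{chen} study how sampling affects optima and iterated training.

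\paragraph{Paired Comparisons and Contrastive Estimation.}
The ingredients of our proof are classical. Observed minus expected wins is the score of the paired-comparison likelihood \citep{zermelo,bt}. Observed minus expected features is the score of the conditional logit model \citep{mcfadden}. Writing such a gradient with a candidate resampled by the model is the contrastive-divergence view of noise-contrastive estimation \citep{olmin}. Our contribution to the proof is to apply this view to the theorem of \citet{kim}, where one symmetry identifies both winning probabilities.

\paragraph{Likelihood Displacement and Parametrization.}
The inner product $\langle v(z),v(z')\rangle$ is a tangent kernel \citep{jacot}. \citet{ren} expand a DPO step through such a kernel, and \citet{razin} show how interactions between responses can lower the probability of a preferred one. We therefore claim no novelty for the existence of cross terms. \citet{kim} themselves observe such effects experimentally and attribute them to semantic correlation. The class in Proposition~\ref{prop:scope}(c) is the escort parametrization of \citet{mei} with exponent two. Up to a scale for each prompt, the kernel in Proposition~\ref{prop:scope}(b) is that of the tabular natural gradient \citep{kakade}.

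\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\mainthm*

\begin{proof}
(a) Let $\widehat Y_w$ be the winner when $(X,Y_1,Y_2)$ is judged by the model's rule $\PP_{\theta_t}$. That is, slot $i$ wins with probability proportional to $e^{f_{\theta_t}(X,Y_i)}$. Since $-\log\sigma(a-b)=\log(e^a+e^b)-a$,
\[
\LL(\theta)=\E\Big[\log\big(e^{f_\theta(X,Y_1)}+e^{f_\theta(X,Y_2)}\big)-f_\theta(X,Y_w)\Big].
\]
The gradient of the logarithm averages $v(X,Y_1)$ and $v(X,Y_2)$ with the model's probabilities, so
\[
-\nabla\LL(\theta_t)=\E\,v(X,Y_w)-\E\,v(X,\widehat Y_w).
\]
The two slots are symmetric. Hence, for every measurable set $A$,
\[
\Pr\big((X,Y_w)\in A\big)=2\Pr\big((X,Y_1)\in A,\ \text{slot 1 wins}\big)=\int_A 2p\,\PP_w .
\]
So $(X,Y_w)$ has density $2p\,\PP_w$, and for the same reason $(X,\widehat Y_w)$ has density $2p\,\PP_{w,\theta_t}$. Subtracting gives $-\nabla\LL(\theta_t)=\int gv$. Taylor's formula now yields
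\begin{equation}\label{eq:taylor}
f_{\theta_{t+1}}(z)-f_{\theta_t}(z)=\alpha\Big\langle v(z),\int gv\Big\rangle+O(\alpha^2),
\end{equation}
which is the stated expansion. We never used the normalization of $\pi_\theta$, so the gradient identity also applies to the family $f_{\theta_t}+\epsilon h$ with $h$ bounded. It gives derivative $-\int gh$ at $\epsilon=0$, which is the meaning of $\delta\LL/\delta f=-g$.

(b) By (a), \eqref{eq:formula} and \eqref{eq:premise} are the same equation, and it holds exactly when $I(z)=0$. Its right side has the sign of $g(z)$ for small $\alpha>0$ if $g(z)v(z)\neq0$, and it is $O(\alpha^2)$ if $g(z)=0$. Both conclusions pass to $\pi_\theta=\piref\,e^{f_\theta/\beta}$.

(c) On the given block, $\int gv$ agrees with $g(z)v(z)$, and off the block $v(z)$ vanishes. Hence $I(z)=0$. If $g(z)=0$, the block does not move, so neither does $f_\theta(z)$.
\end{proof}

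\subsection{Proof of Proposition~\ref{prop:counter}}

\counterprop*

\begin{proof}
Take $\beta=1$, $\mathcal Y=\{-2,-1,0,1,2,\star\}$ and $\pi_\theta(y)\propto e^{\theta_y}$. Draw both responses independently and uniformly from the five integers, with $r^*(y)=y$. The response $\star$ is never drawn. At $\pi_{\theta_t}=\piref$ the model predicts $1/2$ for every comparison, so $g(\star)=0$ and
\[
g(y)=\frac{2}{25}\sum_{k=-2}^{2}\Big(\sigma(y-k)-\frac12\Big),\qquad y=-2,\dots,2.
\]
This function is odd and strictly increasing, and it does not depend on $\piref$. Choose a positive $\piref$ with $\piref(2)$ so close to $1$ that
\[
\bar g:=\sum_y\piref(y)g(y)>g(1)>0 .
\]
Here $v(y)=e_y-\piref$, where $e_y$ is a coordinate vector, and $\sum_yg(y)=0$. Theorem~\ref{thm:main}(a) therefore gives $\theta_{t+1}=\theta_t+\alpha g$. By Jensen's inequality,
\[
f_{\theta_{t+1}}(y)-f_{\theta_t}(y)=\alpha g(y)-\log\sum_{y'}\piref(y')e^{\alpha g(y')}\le\alpha\big(g(y)-\bar g\big),
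\]
and the two sides of the inequality agree up to $O(\alpha^2)$. Thus the responses $1$, $0$ and $\star$ lose probability for every $\alpha>0$. The first contradicts i) and \eqref{eq:formula}, and the other two contradict ii).

Negating $r^*$ negates $g$ and $\bar g$. Response $1$ then has a negative gap but gains probability for all small $\alpha>0$, which contradicts iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope}}

\scopeprop*

\begin{proof}
Write $\pi=\pi_{\theta_t}$ and $K(z,z')=\langle v(z),v(z')\rangle$. Differentiating $\sum_y\pi_\theta(y|x)=1$ gives
\begin{equation}\label{eq:mean}
\sum_y\pi(y|x)\,K\big(z,(x,y)\big)=0\qquad\text{for all $z$ and $x$.}
\end{equation}
Also $\sum_yg(x,y)=0$ for all data, because the two winners share their prompt.

As test data, always compare two fixed responses $a\ne b$ at a fixed prompt $x$, with $r^*(x,a)-r^*(x,b)>f_{\theta_t}(x,a)-f_{\theta_t}(x,b)$. Then $g(x,a)=-g(x,b)=\gamma>0$, and $g=0$ elsewhere. By \eqref{eq:taylor}, the first-order coefficient at $z$ is
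\begin{equation}\label{eq:test}
\gamma\big[K\big(z,(x,a)\big)-K\big(z,(x,b)\big)\big].
\end{equation}

(a) For the test data, \eqref{eq:formula} at $z=(x,a)$ forces $K((x,a),(x,b))=0$. This holds for every $b\neq a$, so \eqref{eq:mean} gives $\pi(a|x)\|v(x,a)\|^2=0$. Conversely, if $v\equiv0$ the parameter does not move and \eqref{eq:formula} holds.

(b) If $K$ has the stated form, the first-order coefficient at $(x,y)$ is $c_x\,g(x,y)/\pi(y|x)$, which has the sign of $g(x,y)$.

Conversely, the sign rule makes \eqref{eq:test} vanish for every $z$ other than $(x,a)$ and $(x,b)$. If the prompt of $z$ is not $x$, then $K(z,(x,\cdot))$ is constant, and it is zero by \eqref{eq:mean}. Within the prompt $x$, each row of $K$ is constant off the diagonal. Since $K$ is symmetric, all these rows share one constant, which we call $-c_x$. Equation \eqref{eq:mean} then gives the diagonal entries $c_x(1/\pi(y|x)-1)$. Finally, \eqref{eq:test} at $z=(x,a)$ equals $\gamma c_x/\pi(a|x)$ and must be positive, so $c_x>0$.

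(c) Write $\theta$ for the current parameter and $\theta_x$ for its block at prompt $x$, extended by zeros. Then
\[
v(x,y)=2\beta\left(\frac{e_{x,y}}{\theta_{x,y}}-\frac{\theta_x}{\|\theta_x\|^2}\right),
\]
and taking inner products gives the kernel in (b) with $c_x=4\beta^2/\|\theta_x\|^2$.

Since $\sum_yg(x,y)=0$, the step adds $2\alpha\beta\,g(x,y)/\theta_{x,y}$ to $\theta_{x,y}$, and it adds $4\alpha^2\beta^2\sum_yg(x,y)^2/\theta_{x,y}^2$ to $\|\theta_x\|^2$. Take the test data and a third response $y\notin\{a,b\}$. Then $g(x,y)=I(x,y)=0$. The numerator of $\pi_\theta(y|x)$ is unchanged, while its denominator grows by a positive multiple of $\alpha^2$.
\end{proof}

\end{document}
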